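# How Many Passes Does Belief Propagation Need?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose we know the classes of a tiny fraction $p$ of the nodes in a large sparse network. How much communication does it take to classify the others? Belief Propagation (BP) sends about $\log(1/p)$ messages across every edge, while Single-pass Belief Propagation (SBP) sends at most one. Is the extra work ever necessary?

We answer this question for the sparse block model with average degree $d$, any number of classes, and any positive, symmetric, doubly stochastic coupling matrix. Let $\lambda$ be the spectral radius of the residual coupling matrix. Our main result is that, if $d\lambda^4<1$, *every* local protocol needs $\Omega(\log(1/p))$ messages per edge to beat random guessing by a constant. This holds even with unlimited message size and a schedule that adapts to the labels. Thus BP is optimal up to a constant factor whenever $d\lambda^4<1<d\lambda^2$. The threshold is sharp: if $d\lambda^4>1$, a single pass of BP in a suitable order suffices for every $p$. The nearest-label order of SBP fails as $p\to0$ at every coupling strength.

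## 1. INTRODUCTION

Labels are expensive and edges are plentiful. In an online market, for example, only a few accounts have been verified as honest or fraudulent, and the rest must be classified from who trades with whom. BP does this by exchanging messages between neighbors. When labels are rare, it needs many iterations, and each iteration reads the whole graph.

Gatterbauer, Günnemann, Koutra and Faloutsos [13] proposed two cheaper methods. Linearized BP (LinBP) simplifies each iteration. SBP removes the iteration altogether: it uses each edge at most once, moving outward from the labeled nodes. In their experiments, with 5–10% of the nodes labeled, SBP nearly reproduced the output of BP. This suggests a basic question: *Can one pass, or a bounded number of passes, replace iteration when labels are scarce?*

A negative answer must rule out more than reorderings of BP. A node could forward everything it knows, wait until it has something important to say, or convey information by staying silent. We allow all of these.

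**Contributions.** We determine the answer in the sparse block model, except at one critical value.

*(1) A lower bound for all local protocols.* If $d\lambda^4<1$, a protocol that sends $K$ messages per edge beats random guessing by at most $C^{K+1}p^{1/4}$ (Theorem 3). The constant $C$ depends only on the model. In particular, it does not depend on the number of rounds or the message size.

*(2) A matching single-pass algorithm.* If $d\lambda^4>1$, one pass of BP achieves an advantage that does not depend on $p$ (Theorem 4). The order matters: the advantage of SBP tends to zero (Proposition 13).

Although BP is nonlinear, the threshold depends only on the matrix $\hat{\mathbf H}$ that appears in LinBP. This holds for every number of classes and every mix of homophily and heterophily.

**Outline.** Sect. 2 defines the model, and Sect. 3 states the threshold. Sect. 4 derives the lower bound. Sect. 5 gives the single-pass algorithm. Sect. 6 discusses related work, and Sect. 7 concludes. All proofs are in Appendix B.

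## 2. BELIEF PROPAGATION WITH FEW LABELS

Fix $d>1$ and a symmetric, doubly stochastic $k\times k$ *coupling matrix* $\mathbf H$ with positive entries. Its residual is $\hat{\mathbf H}=\mathbf H-\frac1k\mathbf 1\mathbf 1^\intercal$, and we assume $\lambda=\rho(\hat{\mathbf H})>0$.

Each of $n$ nodes has an independent uniform class $\sigma_v\in[k]$. Nodes $u,v$ are joined independently with probability $dk\,H(\sigma_u,\sigma_v)/n$. Each node is *labeled* (told its class) independently with probability $p$.

For a probability vector $\mu$, write $\hat\mu=\mu-\mathbf 1/k$. An unlabeled node combines the beliefs of its neighbors by the rule

$$\mathrm{BP}(\mu_1,\dots,\mu_m)\ \propto\ \mathbf H\mu_1\odot\cdots\odot\mathbf H\mu_m, \tag{1}$$

where $\odot$ is the entrywise product. A labeled node uses the indicator vector of its class. On a tree, this rule computes exact posteriors.

**DEFINITION 1 (PROTOCOL).** *Every node has an independent random seed. It knows its own label, if it has one. It also knows, for free, its neighborhood of some radius, including the seeds there and which nodes there are labeled. In each of $T$ rounds it may send an arbitrary message over any incident edge, depending on everything it knows. It then guesses its class.*

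*The radius and $T$ may depend arbitrarily on $d$, $\mathbf H$ and $p$, but not on $n$. In the limit $n\to\infty$, the* cost *is the expected number of messages per edge, and the* advantage *is the probability of a correct guess minus $1/k$.*

BP, LinBP and SBP, stopped after $T$ rounds, are protocols. So are variants that send a message only when it has changed enough. Some restriction on $T$ is necessary, since a depth-first traversal with unbounded messages can collect a whole component at constant cost.

**PROBLEM 2 (CHEAPEST LABELING).** *Given a target advantage $\alpha>0$, how does the least cost of reaching it grow as $p\to0$?*

**The local limit.** As $n\to\infty$, the neighborhood of a random node converges to a Poisson($d$) Galton–Watson tree. The classes form a Markov chain with transition matrix $\mathbf H$, independent of the shape of the tree [5, 19]. The neighborhood of a random directed edge converges to two such trees joined by an edge. We write $\langle\cdot\rangle$ for expectation in this edge-rooted limit. If a function depends on a neighborhood of bounded radius and is polynomially bounded in its size, then its average over the edges converges in probability to $\langle\cdot\rangle$.

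A directed edge $e=(u\to v)$ has *tail* $u$ and *head* $v$. Deleting it splits the tree into the part $T_e$ *behind* $e$, which contains $u$, and the part *ahead* of $e$. Let $F_i(e)$ be the set of directed edges from which a non-backtracking walk reaches $e$ in $i$ steps. Thus $F_0(e)=\{e\}$. Let $N_i(e)=|F_i(e)|$.

We use two standard facts. First, $\sup_i\langle (N_i/d^i)^m\rangle<\infty$ for every $m$ [3]. Second, counting walks in two ways gives the *mass transport* identity

$$\Big\langle\sum_{f\in F_i(e)}G(f,e)\Big\rangle=\Big\langle\sum_{e:\,f\in F_i(e)}G(f,e)\Big\rangle\qquad(G\ge0), \tag{2}$$

where the root edge is $e$ on the left and $f$ on the right.

Norms of vectors are Euclidean. The letter $C$ denotes constants that depend only on $d$ and $\mathbf H$, and it may change from line to line.

## 3. THE THRESHOLD

**THEOREM 3 (LOWER BOUND).** *If $d\lambda^4<1$, then every protocol of cost $K$ has advantage at most $C^{K+1}p^{1/4}$.*

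**THEOREM 4 (ONE PASS SUFFICES).** *If $d\lambda^4>1$, there is $\alpha>0$ such that, for every $p$, some protocol has advantage at least $\alpha$ and sends at most one message over each edge. It uses only the BP rule and takes $O(1+\log(1/p))$ rounds.*

**COROLLARY 5 (BP IS OPTIMAL).** *If $d\lambda^4<1<d\lambda^2$ and $\alpha>0$ is small enough, then the least cost of advantage $\alpha$ is $\Theta(\log(1/p))$ as $p\to0$. Standard BP attains it.*

For example, take two classes with $H(1,1)=0.7$, so that $\lambda=0.4$. For average degrees from 7 to 39, BP works and no protocol is cheaper by more than a constant factor. From average degree 40 on, one pass is enough.

**Why a fourth power?** Consider the sum of the fourth powers of all residual beliefs. Broadcasting one belief for $\ell$ hops creates $d^\ell$ copies, each scaled by $\lambda^\ell$. This multiplies the sum by $(d\lambda^4)^\ell$. Gathering $d^\ell$ weak beliefs into one raises their squared size by the factor $(d\lambda^2)^\ell$, but leaves a single belief. This also multiplies the sum by $(d\lambda^4)^\ell$.

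Small subgraphs are nearly forests, so sparse traffic can only gather and then broadcast. Standard BP does both at every node at once, and pays a full pass for each hop. The next section turns this intuition into a proof.

## 4. DERIVATION OF THE LOWER BOUND

We work on the limit tree. Let $\mathcal G$ consist of the tree, the seeds and the set of labeled nodes. It is independent of the classes. Given $\mathcal G$, the protocol is a deterministic function of the label values. We write $\mathbb E_{\mathcal G}$ for conditional expectation, and all probabilities in Sect. 4.1 are conditional on $\mathcal G$.

**LEMMA 6 (STABILITY OF THE BP RULE).** *There is $c=c(\mathbf H)\in(0,1)$ for which the following hold.*

*(a) In a tree of updates (1), changing one input by $\Delta$ changes the value $i$ levels above it by at most $Cc^i\|\Delta\|$.*

*(b) The residual of $\mathrm{BP}(\mu_1,\dots,\mu_m)$ has norm at most $\lambda\|\hat\mu_1\|+C\sum_{i\ge2}\|\hat\mu_i\|$.*

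*(c) If $\sum_{i\ge2}\|\hat\mu_i\|\le s\le1$, then (1) is $\lambda(1+Cs)$-Lipschitz in $\mu_1$.*

For $k\ge3$, the constant $c$ can be much larger than $\lambda$. Obtaining a threshold in terms of $\lambda$ is the purpose of Sect. 4.2.

### 4.1 What a transcript reveals

Let $\tau_e^t$ record the traffic over $e=(u\to v)$ in both directions during rounds $1,\dots,t$, including silences. For a possible record $\tau$, let $\mathcal E_e(\tau)$ be the following event: the nodes of $T_e$, when fed the messages of $v$ listed in $\tau$, produce the messages of $u$ listed in $\tau$. This event depends only on the classes in $T_e$. Define

$$\mu_e^t=\Pr[\sigma_u=\cdot\mid\mathcal E_e(\tau)]\quad\text{evaluated at }\tau=\tau_e^t .$$

Let $Q_e$ be the law in which the classes on the two sides of $e$ are made independent. The true law has density $kH(\sigma_u,\sigma_v)$ with respect to $Q_e$. *Switching between the two laws therefore changes any nonnegative expectation by at most a factor $C$.* We do this freely.

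The *variation* of a martingale with increments $\Delta_s$ is $\sum_s\big(\|\Delta_s\|^2+\mathbb E[\|\Delta_s\|^2\mid\text{past}]\big)$.

Fix a time $t$ and a depth $\ell\ge1$. The *funnel* of $e$ is $F_0(e)\cup\dots\cup F_\ell(e)$. Edges in $F_{\ell-i}(e)$ have *height* $i$, and edges of height 0 form the *bottom*. The funnel is *unlabeled* if no edge of positive height has a labeled tail.

Put the uniform vector on every bottom edge, and compute values at greater heights by (1). For $s=1,\dots,t$, go through the bottom edges $f$ in a fixed order and replace $\mu_f^{s-1}$ by $\mu_f^s$, recomputing after each replacement. This gives a sequence of residuals at each edge $g$ of the funnel. Let $X_g$ be its last term and $X_g^*$ its largest norm.

**LEMMA 7 (TRANSCRIPTS GIVE MARTINGALES).**

*(a) Under $Q_e$, the sequence $\hat\mu_e^s$ is a martingale. Its variation $y_e$ up to time $t$ satisfies $\mathbb E_{\mathcal G}\,y_e^2\le C\,\mathbb E_{\mathcal G}\|\hat\mu_e^t\|^4$.*

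*(b) In an unlabeled funnel, the sequence at $g$ is a $Q_g$-martingale. Call its variation $W_g$. Suppose that, throughout a given run, the value at $g$ is $\Gamma_f$-Lipschitz in the value at each bottom edge $f$ behind $g$, the other bottom values being held at their current values. Then $W_g\le C\sum_f\Gamma_f^2\,y_f$ on that run.*

*(c) In an unlabeled funnel, $\hat\mu_e^s=\mathbb E_{Q_e}[X_e\mid\tau_e^s]$ for all $s\le t+1$.*

The next lemma bounds the information carried by silence.

**LEMMA 8 (SILENCE).** *Let $s<t$. Let $A$ be the event that $e$ is used, in either direction, in rounds $s+1,\dots,t$, or that such use has $Q_e$-probability above $1/2$ given $\tau_e^s$. Then $\langle\mathbb 1_A\rangle$ is at most $C$ times the cost of these rounds. If the funnel is unlabeled, then*

$$\mathbb E_{\mathcal G}\|\hat\mu_e^t\|^4\le C\,\mathbb E_{\mathcal G}\|\hat\mu_e^s\|^4+C\,\mathbb E_{\mathcal G}\big[\mathbb 1_A\|X_e\|^4\big].$$

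### 4.2 Gathering

Assume from now on that $\kappa=d\lambda^4<1$. Fix constants $\omega$, $q\ge2$ and $\epsilon>0$ with

$$\omega=\max(c^2,\sqrt\kappa)^{2/3},\qquad \omega d^{1/q}<1,\qquad e^{16\epsilon}\max(\kappa,\omega d^{1/q})<1. \tag{3}$$

Put $\Lambda=e^{\epsilon\ell}$, and take $\ell$ sufficiently large in terms of $d$ and $\mathbf H$. Constants $C$ do not depend on $\ell$. A funnel is *regular* if $N_r(g)\le\Lambda d^r$ for every edge $g$ in it and every $r$ up to the height of $g$.

An adaptive protocol can favor edges whose beliefs happen to be unusually large. We measure this effect by the *excess*

$$R_g=(X_g^*)^4\,\mathbb 1\{(X_g^*)^2>\Lambda W_g\}.$$

For an edge $g$ of height $i$, also put $Y_g=\sum_{f\in F_i(g)}y_f^2$.

**LEMMA 9 (THE EXCESS IS NEGLIGIBLE).** *In an unlabeled funnel, every $g$ of height $i$ satisfies*

$$\mathbb E_{\mathcal G}\|X_g\|^4\le CN_i(g)\,\mathbb E_{\mathcal G}Y_g,\qquad \mathbb E_{\mathcal G}R_g\le Ce^{-\Lambda/C}N_i(g)\,\mathbb E_{\mathcal G}Y_g .$$

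*The first bound holds for every $\ell\ge1$.*

**LEMMA 10 (GATHERING CONTRACTS).** *In a regular unlabeled funnel, every $h$ of height $j$ satisfies, on every run,*

$$\|X_h\|^4\le\Lambda^{11}\omega^jY_h+\Lambda^8\sum_gR_g,$$

*where $g$ ranges over $h$ and the funnel edges behind $h$.*

### 4.3 Sparse traffic

A *weight* $w$ is a nonnegative function of the shape of the tree ahead of an edge. Define

$$(\mathcal B^iw)(f)=\sum_{e:\,f\in F_i(e)}w(e),\qquad (\mathcal Tw)(f)=\sum_{j=0}^{\ell-1}\lambda^{4(\ell-j)}\omega^j\max_{h:\,f\in F_j(h)}(\mathcal B^{\ell-j}w)(h),$$

where an empty maximum is zero. The $j$-th term of $\mathcal T$ accounts for gathering over $j$ hops and then broadcasting over $\ell-j$ hops.

**LEMMA 11 (SPARSE TRAFFIC).** *There is $\delta'>0$, depending only on $d$, $\mathbf H$ and $\ell$, with the following property. Let $A$ be an event of bounded radius with $\langle\mathbb 1_A\rangle\le\delta'$, on which the funnel of $e$ is regular and unlabeled. Then every bounded weight $w$ of bounded radius satisfies*

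$$\big\langle w\mathbb 1_A\|X_e\|^4\big\rangle\le2\Lambda^{15}\big\langle y^2\,\mathcal Tw\big\rangle+\Lambda^{12}\Big\langle w\mathbb 1_A\sum_{g\text{ in the funnel}}R_g\Big\rangle .$$

The event $A$ may depend on the classes in any way.

### 4.4 The potential

Degrees are unbounded, so some parts of the tree amplify beliefs more than others. A suitable weight absorbs this.

**LEMMA 12 (POTENTIAL).** *There are $\delta>0$ and a weight $w\ge1$ with $\langle w\rangle\le2$, depending only on $d$ and $\mathbf H$, such that $\Phi(t)=\langle w\|\hat\mu^t\|^4\rangle$ satisfies*

$$\Phi(t)\le C\,(\Phi(s)+p)$$

*whenever $t=s+1$, and whenever rounds $s+1,\dots,t$ have total cost at most $\delta$.*

The second case allows arbitrarily many rounds. A protocol of cost $K$ splits into $O(K+1)$ blocks of these two kinds, and Theorem 3 follows.

## 5. SINGLE-PASS BELIEF PROPAGATION

### 5.1 Nearest labels are not enough

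The SBP belief of a node depends only on the labeled nodes nearest to it [13, Def. 15].

**PROPOSITION 13 (LIMIT OF SBP).** *For all $d$ and $\mathbf H$, the advantage of any rule that uses only $\mathcal G$ and the values of the nearest labels tends to 0 as $p\to0$.*

### 5.2 Gathering and broadcasting through hubs

Assume $d\lambda^4>1$, and put $\gamma=d\lambda^2$, so that $\gamma^2>d$. Choose $\beta>1$ with $\gamma^{1+1/\beta}>d$. For a large constant $r_0$, define radii and hub probabilities

$$r_i=\lceil\beta r_{i-1}\rceil,\qquad \phi_i=8\gamma^{-(r_i+r_{i-1})}\qquad(i\ge1).$$

Let $m\ge1$ be the least integer for which $p':=2^{-m}\gamma^{-r_m}\le p$.

**Algorithm 1 (hub schedule).**

1. For each $i\le m$, every node becomes an *$i$-hub* independently with probability $\phi_i$. Each $i$-hub marks each incident edge *in* or *out* by a fair coin. Its *region* consists of the edges with both ends within distance $r_i$ of it.
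2. An edge is *assigned* to an $i$-hub if it lies in that region and in no other region of stage $i$ or higher. Edges whose $2r_m$-neighborhood contains a cycle are not assigned.
3. Run the stages $i=m,\dots,1$, each for $2r_i$ rounds. Consider an edge assigned to an $i$-hub whose far end is at distance $j$ from the hub. If it lies in the branch of an in-edge, it fires toward the hub in round $r_i-j+1$ of the stage. Otherwise it fires away from the hub in round $r_i+j$.
4. When an edge fires, its tail sends its current belief. This is its label, or else (1) applied to all messages it has received.
5. Every node outputs a top class of its final belief.

Each edge is assigned at most once, so it fires at most once. The hubs of each stage gather evidence and spread it to the more numerous hubs of the next stage. The regions have expected total size $O\big(n\sum_i\phi_id^{r_i}\big)$. The choice of $\beta$ makes this $O(n)$ uniformly in $p$, so the schedule is also cheap to compute. Appendix B.2 shows that Algorithm 1 proves Theorem 4.

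## 6. RELATED WORK

**Linearized and single-pass BP.** The question, the residual matrix and the single-pass requirement come from [13]. That paper relates SBP to LinBP as the coupling tends to zero. Here the coupling is fixed and the label fraction tends to zero. Worst-case contraction bounds like Lemma 6(a) underlie the convergence criteria of Mooij and Kappen [18].

**Block models with few labels.** The Kesten–Stigum bound $d\lambda^2=1$ is central to community detection [5, 9, 19]. The closest earlier results are those of Kanade, Mossel and Schramm [16] and of Cai, Liang and Rakhlin [8]. They show that local algorithms succeed above this bound with a vanishing fraction of labels. The upper bound in Corollary 5 is essentially theirs. Baranwal [1] studies how much depth message passing needs. Bounds on depth cannot detect our threshold, since Algorithm 1 and BP both run for $O(\log(1/p))$ rounds.

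**Schedules and communication.** Residual BP [10] adapts its schedule to the messages. Our bound covers local versions of this idea, but not a global priority queue. Wu et al. [22] analyze BP when nodes arrive in a stream. Fathi, Molla and Pandurangan [12] give message upper bounds for distributed community detection. We know of no earlier lower bound on messages per edge for this labeling problem that grows as $p\to0$.

**Techniques.** The factorization of transcripts is the rectangle property of communication complexity [17]. Braverman et al. [6] combine it with data processing inequalities for distributed estimation. Lemma 9 uses Burkholder's stopping argument [7] and an inequality of Bercu and Touati [2]. Bounding spectra through edge orientations goes back at least to Hayes [14].

Lemma 10 is close in spirit to robust reconstruction [15], where the linearized threshold is exact even though ordinary reconstruction can beat it [20]. The analysis of Algorithm 1 is a second moment argument in the style of [11], and its hubs resemble the landmarks of [21].

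## 7. CONCLUSIONS

Whether iteration can be avoided is decided by $d\,\rho(\hat{\mathbf H})^4$. Below 1, no local protocol saves more than a constant factor over BP in the range where BP works. Above 1, one pass beats random guessing by a fixed margin, however scarce the labels are. The case $d\lambda^4=1$ remains open, as do lower bounds for protocols that may also compute global averages.

# APPENDIX

## A. NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $d,\ k,\ p$ | average degree, number of classes, label fraction |
| $\lambda,\ \kappa,\ \gamma$ | $\rho(\hat{\mathbf H})$, $d\lambda^4$, $d\lambda^2$ |
| $\mathcal G$ | tree, seeds and positions of labels |
| $F_i(e),\ N_i(e)$ | edges $i$ steps behind $e$, and their number |
| $\hat\mu_e^t,\ y_e$ | residual belief implied by a transcript, and its variation |
| $X_g,\ W_g,\ R_g$ | residual in a funnel, its variation, and its excess |
| $Y_g$ | sum of $y_f^2$ over bottom edges behind $g$ |
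| $\ell,\ \Lambda$ | depth of a funnel, and $e^{\epsilon\ell}$ |

## B. PROOFS

### B.1 Proofs for Sect. 4: Derivation of the lower bound

**PROOF OF LEMMA 6.** Hilbert's projective metric is
$$D(\mu,\nu)=\max_{i,j}\log\frac{\mu(i)\nu(j)}{\mu(j)\nu(i)}.$$
It is unchanged by normalization and by entrywise multiplication with a positive vector. By Birkhoff's theorem [4], a positive matrix contracts it by a factor $c<1$. For probability vectors we also have $D(\mathbf H\mu,\mathbf H\nu)\le C\|\mu-\nu\|$ and $\|\mu-\nu\|\le2D(\mu,\nu)$. This proves (a).

For (b), replace $\mu_2,\dots,\mu_m$ by the uniform vector one at a time and use (a). What remains is $\mathbf H\mu_1$, whose residual is $\hat{\mathbf H}\hat\mu_1$.

For (c), the product of the other factors can be scaled to a positive vector $b$ with entries $1+O(s)$, bounded away from 0. On zero-sum vectors, the derivative of $\nu\mapsto\nu\odot b/(\nu^\intercal b)$ is the identity plus $O(s)$, and $\mathbf H$ has norm $\lambda$. □

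**PROOF OF LEMMA 7.** (a) Let $\bar e$ be the reverse of $e$. By induction on the rounds,
$$\{\tau_e^s=\tau\}=\mathcal E_e(\tau)\cap\mathcal E_{\bar e}(\tau).$$
These two events are independent under $Q_e$. Hence $\mu_e^s$ is the $Q_e$-posterior of $\sigma_u$ given $\tau_e^s$, and $\hat\mu_e^s$ is a martingale starting at 0.

Let $\Delta_s$ be its increments. Burkholder's inequalities [7] give
$$\mathbb E\Big(\sum_s\mathbb E[\|\Delta_s\|^2\mid\text{past}]\Big)^2\le4\,\mathbb E\Big(\sum_s\|\Delta_s\|^2\Big)^2\le C\,\mathbb E\|\hat\mu_e^t\|^4 .$$

(b) For $g$ of height 0 this is (a). Otherwise, work under $Q_g$. First reveal all classes ahead of $g$. Then, round by round and in the fixed order, reveal what the tail of each bottom edge $f$ behind $g$ sends over $f$.

The nodes between $g$ and the bottom have no labels. So the information revealed through round $s-1$ determines every message sent in rounds up to $s$ by a node outside $\bigcup_fT_f$. Consequently, each atom of this filtration is an event about the classes ahead of $g$, intersected with $\bigcap_f\mathcal E_f(\tau_f)$ for the current records $\tau_f$. (The last round of $\tau_f$ enters $\mathcal E_f(\tau_f)$ only through the tail's message.)

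By the Markov property, the posterior of the class of the tail of $g$ is obtained from the current $\mu_f$ by (1). The sequence at $g$ is thus a sequence of posteriors minus $\mathbf 1/k$, and so it is a martingale.

Now consider the step that updates $f$ in round $s$. The increment at $g$ has norm at most $\Gamma_f\|\mu_f^s-\mu_f^{s-1}\|$, for every possible new message. Let $P_i$ be the law of the new message given the past and given that the tail of $f$ has class $i$. It depends only on $\tau_f^{s-1}$.

Under $Q_f$, the new message has law $\sum_i\mu_f^{s-1}(i)P_i$. In our filtration it has law $\sum_i\pi(i)P_i$, where $\pi\propto\mu_f^{s-1}\odot\mathbf H\nu$ for some probability vector $\nu$. Since $\pi\le C\mu_f^{s-1}$, the conditional second moment of the increment at $g$ is at most $C\Gamma_f^2$ times the corresponding term of $y_f$. Summing over all steps proves (b).

(c) For $g=e$, the information revealed through round $t$ determines $\tau_e^{t+1}$. Apply the tower property. □

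**PROOF OF LEMMA 8.** Work under $Q_e$, and let $U$ be the event that $e$ is used. Markov's inequality gives $Q_e(A)\le3Q_e(U)$, which proves the first claim.

The event $A$ is determined by $\tau_e^t$. By Lemma 7(c) and Jensen's inequality,
$$\mathbb E[\mathbb 1_A\|\hat\mu_e^t\|^4]\le\mathbb E[\mathbb 1_A\|X_e\|^4].$$
Outside $A$, the record $\tau_e^t$ is $\tau_e^s$ followed by silence, and this continuation has conditional probability at least $1/2$. There,
$$\hat\mu_e^t=\frac{\hat\mu_e^s-\mathbb E[\mathbb 1_UX_e\mid\tau_e^s]}{Q_e(U^c\mid\tau_e^s)},\qquad\text{so}\qquad\|\hat\mu_e^t\|^4\le128\big(\|\hat\mu_e^s\|^4+\mathbb E[\mathbb 1_A\|X_e\|^4\mid\tau_e^s]\big).$$
Take expectations and add the two bounds. □

**PROOF OF LEMMA 9.** Lemmas 6(a) and 7(b) give $W_g\le C\sum_fy_f$, and hence $W_g^2\le CN_i(g)Y_g$. Burkholder's inequality gives $\mathbb E(X_g^*)^4\le C\,\mathbb EW_g^2$ under $Q_g$. This proves the first bound.

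For the second, let $Z$ be a real martingale starting at 0, with variation $W$ and maximal absolute value $Z^*$. By [2, Thm. 2.1], applied to the martingale stopped when it first reaches absolute value $x$,
$$\Pr[Z^*\ge x,\ W\le v]\le2e^{-x^2/(2v)}.$$

Let $a\ge64$, and stop $Z$ when $|Z|$ first exceeds $x/2$. On the event $W\le4x^2/a$, every jump is at most $x/4$. To exceed $x$, the martingale must therefore move a further $x/4$ after this time. Thus
$$\Pr[Z^*>x,\ W\le4x^2/a]\le2e^{-a/128}\Pr[Z^*>x/2].$$
Multiply by $16x^4$ and sum over $x\in\{2^j:j\in\mathbb Z\}$. This gives
$$\mathbb E\big[(Z^*)^4\,\mathbb 1\{(Z^*)^2>aW\}\big]\le Ce^{-a/128}\,\mathbb E(Z^*)^4 .$$
If $(X_g^*)^2>\Lambda W_g$, then the coordinate with the largest maximum has $(Z^*)^2\ge(X_g^*)^2/k>(\Lambda/k)W_g$. Apply the last display to each coordinate with $a=\Lambda/k$. □

**PROOF OF LEMMA 10.** All edges in this proof are $h$ or funnel edges behind $h$. Write $Y=Y_h$.

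Suppose some $g$ has $X_g^*>\Lambda^{-2}$ and $W_g\le\Lambda^{-5}$. Then $R_g>\Lambda^{-8}$, and the claim follows from $\|X_h\|\le1$. So assume that no such $g$ exists.

For $g$ of height $i$, put $u_g=\lambda^{2i}\sum_{f\in F_i(g)}y_f$. By Cauchy–Schwarz and regularity,
$$u_g^2\le\Lambda\kappa^iY_g. \tag{4}$$
Call $g$ *hot* if $u_g>\Lambda^{-6}$. Call it *clean* if no edge strictly behind it is hot. The $Y_g$ at each height sum to $Y$, so (4) shows that there are at most $C\Lambda^{13}Y$ hot edges.

*Claim: a clean edge $g$ of height $i$ is $2\lambda^i$-Lipschitz in each bottom edge, throughout the run.* We use induction on $i$, the case $i=0$ being trivial. Every $g'$ strictly behind $g$ is clean and not hot. By induction and Lemma 7(b), $W_{g'}\le Cu_{g'}\le\Lambda^{-5}$. By our assumption, $X_{g'}^*\le\Lambda^{-2}$. Each update has at most $\Lambda d$ inputs, so Lemma 6(c) applies at every level with $s=d/\Lambda$. Finally, $(1+Cd/\Lambda)^\ell\le2$. This proves the claim.

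If $h$ is clean, the claim and (4) give
$$\Lambda^2W_h^2\le\Lambda^4\kappa^jY\le\Lambda^{11}\omega^jY.$$

Otherwise, consider the maximal clean edges. Every bottom edge lies behind, or equals, exactly one of them. Each of them feeds an edge that is not clean. At any one height, distinct edges that are not clean have distinct hot edges behind them. Hence there are at most $C\Lambda^{14}Y$ maximal clean edges at each height.

We use the claim up to such an edge, and Lemma 6(a) from there to $h$. Then Lemma 7(b) and (4) yield
$$W_h\le C\sum_{i<j}c^{2(j-i)}\cdot\Lambda^{14}Y\cdot(\Lambda\kappa^iY)^{1/2}\le\Lambda^{15}\omega^{3j/2}Y^{3/2}.$$
Since $\min(1,x)\le x^{1/3}$, we obtain $\min(1,\Lambda^2W_h^2)\le\Lambda^{11}\omega^jY$.

In both cases, conclude with $\|X_h\|^4\le\min(1,\Lambda^2W_h^2)+R_h$. □

**PROOF OF LEMMA 11.** We prove the inequality in the finite graph and pass to the limit. Every quantity involved has bounded radius. We evaluate it by its tree formula when the relevant neighborhood is a tree, and set it to zero otherwise. We discard the $o(n)$ edges of $A$ whose neighborhood of sufficiently large constant radius is not a tree.

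*Step 1: small sets are nearly forests.* A regular funnel has at most $m_0=\Lambda\sum_{r\le\ell}d^r$ edges. Let $\eta=1/(2m_0)$.

Every edge is present with probability at most $dk/n$. So the expected number of sets of $s$ nodes that span more than $(1+\eta)s$ edges is at most $(C(s/n)^\eta)^s$. Hence there is $\zeta>0$ such that, with probability tending to 1, no set of at most $\zeta n$ nodes is this dense. Choose $\delta'$ so small that the set $S$ of nodes in the funnels of edges in $A$ has size at most $\zeta n$, again with probability tending to 1.

By Hall's theorem in fractional form, every edge inside $S$ can distribute mass $1/(1+\eta)$ to its endpoints so that no node receives more than 1. This is a fractional matching between edges and nodes. It is therefore an average of integral matchings.

Draw one of these matchings at random, and say that a node *owns* the edge matched to it. Each node owns at most one edge, and each edge is owned with probability at least $1-\eta$. So for each $e\in A$, with probability at least $1/2$, every edge of its funnel is owned.

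*Step 2: one broadcast path.* Suppose every edge of the funnel of $e$ is owned. Build a *spine* backward from $e$. Among the edges feeding the current spine edge, at most one is owned by its head. If there is one, add it to the spine and continue, stopping at the bottom.

Let $\mathcal H_j(e)$ consist of the non-spine edges of height $j$ that feed a spine edge. If the spine reaches the bottom, add its last edge to $\mathcal H_0(e)$. Applying Lemma 6(b) along the spine gives
$$\|X_e\|\le C\sum_{j<\ell}\lambda^{\ell-j}\sum_{h\in\mathcal H_j(e)}\|X_h\| .$$
There are at most $C\ell\Lambda$ terms, and their sub-funnels are disjoint. Hölder's inequality and Lemma 10 give
$$\|X_e\|^4-\Lambda^{12}\sum_gR_g\le\Lambda^{15}\sum_{j<\ell}\lambda^{4(\ell-j)}\omega^j\sum_{h\in\mathcal H_j(e)}\ \sum_{f\in F_j(h)}y_f^2 . \tag{5}$$

*Step 3: each bottom edge is gathered once.* Let $j\ge1$ and $h\in\mathcal H_j(e)$. Then $h$ is owned by its tail. That tail owns no other edge, so the edges feeding $h$ are owned by their tails, and so on down the funnel.

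Thus $h$ is reached from any $f\in F_j(h)$ by starting at the head of $f$ and following the owned edge $j$ times. For a fixed matching, $h$ is therefore determined by $f$ and $j$. This is trivially true for $j=0$ as well.

Multiply (5) by $w(e)$ and sum over all $e\in A$ whose funnel is fully owned. By what we just showed, the right side sums to at most $\Lambda^{15}\sum_fy_f^2\,(\mathcal Tw)(f)$. Averaging over the matching gives
$$\sum_{e\in A}w(e)\Big(\|X_e\|^4-\Lambda^{12}\sum_gR_g\Big)_+\le2\Lambda^{15}\sum_fy_f^2\,(\mathcal Tw)(f).$$
Divide by $dn$ and let $n\to\infty$. □

**PROOF OF LEMMA 12.** *Step 1: two inequalities.* Let $w$ be an increasing limit of bounded weights of bounded radius. Lemma 11 extends to such $w$ by monotone convergence.

Let rounds $s+1,\dots,t$ have cost at most $\delta=\delta'/C$, so that the event $A$ of Lemma 8 has $\langle\mathbb 1_A\rangle\le\delta'$. We treat three kinds of funnels.

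- If the funnel is not unlabeled, use $\|\hat\mu\|\le1$. This contributes at most $Cd^\ell p\langle w\rangle$.
- If it is unlabeled and irregular, use Lemma 8 and the first bound of Lemma 9.
- If it is unlabeled and regular, use Lemmas 8 and 11 and the second bound of Lemma 9.

Put
$$\chi(e)=N_\ell(e)\,\mathbb 1\{\text{the funnel of }e\text{ is irregular}\}+(\ell+1)\Lambda^{13}d^\ell e^{-\Lambda/C}.$$
Mass transport (2) and Lemma 7(a) then give
$$\Phi(t)\le C\Phi(s)+Cd^\ell p\langle w\rangle+\big\langle\|\hat\mu^t\|^4\,\mathcal Rw\big\rangle,\qquad\mathcal Rw=C\big(\Lambda^{15}\mathcal Tw+\mathcal B^\ell(\chi w)\big). \tag{6}$$

For a single round, use funnels of depth 1 at time $s$. Lemma 7(c), Lemma 9, (2) and Lemma 7(a) give
$$\Phi(s+1)\le Cp\langle w\rangle+C\big\langle\|\hat\mu^s\|^4\,\mathcal Sw\big\rangle,\qquad\mathcal Sw=\mathcal B^1(N_1w). \tag{7}$$
Both $\mathcal R$ and $\mathcal S$ map weights to weights, because $f$ is a leaf edge of every funnel that contributes to their values at $f$.

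*Step 2: operator norms.* Write $\|w\|_q=\langle w^q\rangle^{1/q}$. Let $Z_i(f)$ be the number of edges $i$ steps ahead of $f$. It has the same law as $N_i$.

Given $Z_i$, the terms of $\mathcal B^iw$ are independent copies of $w$. So $\|\mathcal B^iw\|_q\le\|Z_i\|_q\|w\|_q\le Cd^i\|w\|_q$. Bounding the $q$-th power of a maximum by the sum of the $q$-th powers gives
$$\|\mathcal Tw\|_q\le C\sum_{j<\ell}\kappa^{\ell-j}(\omega d^{1/q})^j\,\|w\|_q .$$
By (3), the norm of $\Lambda^{15}\mathcal T$ tends to 0 as $\ell\to\infty$.

Next, Hölder's inequality gives
$$\big(\mathcal B^\ell(\chi w)(f)\big)^q\le Z_\ell(f)^{q-1}\sum_e\chi(e)^qw(e)^q.$$
For each $e$ in this sum, $Z_\ell(f)$ and $\chi(e)$ do not involve the tree ahead of $e$, so they are independent of $w(e)$. Using this, Cauchy–Schwarz and (2),
$$\|\mathcal B^\ell(\chi w)\|_q^q\le\langle Z_\ell^{2q-1}\rangle^{1/2}\,\langle N_\ell\,\chi^{2q}\rangle^{1/2}\,\|w\|_q^q. \tag{8}$$

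For every $b$, a union bound and the moment bound of Sect. 2 show that a funnel is irregular with probability $O_b(\ell d^\ell\Lambda^{-b})$. So $\langle N_\ell\chi^{2q}\rangle$ decays faster than any exponential in $\ell$, while $\langle Z_\ell^{2q-1}\rangle$ grows only exponentially.

We can therefore fix $\ell$ so that $\|\mathcal Rw\|_q\le\|w\|_q/8$ for all $w$. The argument for (8), with depth 1 and $N_1$ in place of $\chi$, gives $\|\mathcal Sw\|_q\le C_1\|w\|_q$ for some constant $C_1$.

*Step 3: the weight.* Let $w_0=1$ and
$$w_{i+1}=1+2\mathcal Rw_i+\mathcal Sw_i/(4C_1).$$
The operators are monotone, so the sequence increases. By Step 2, $\|w_i\|_q\le2$. The limit $w$ is the increasing limit of the bounded weights $\min(w_i,i)$, each of bounded radius. It satisfies
$$w\ge1,\qquad\langle w\rangle\le2,\qquad\mathcal Rw\le w/2,\qquad\mathcal Sw\le4C_1w .$$
The last term of (6) is thus at most $\Phi(t)/2$, and we move it to the left side. The last term of (7) is at most $C\Phi(s)$. Since $\ell$ is now a constant, the lemma follows. □

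**PROOF OF THEOREM 3.** Split the rounds greedily: take a maximal, possibly empty, block of cost at most $\delta$, then one more round, and repeat. Each completed pair costs more than $\delta$, so there are at most $2K/\delta+1$ blocks. Since $\Phi(0)=0$, Lemma 12 gives $\Phi(T)\le C^{K+1}p$.

Given $\mathcal G$, an unlabeled node knows only the transcripts on its incoming edges $f$. As in Lemma 7, its posterior is (1) applied to the $\mu_f^T$. By Lemma 6(b), the residual of this posterior has norm at most $C\sum_f\|\hat\mu_f^T\|$. As $w\ge1$, the advantage is at most
$$p+Cd\,\langle\|\hat\mu^T\|\rangle\le p+C\,\Phi(T)^{1/4}\le C^{K+1}p^{1/4}.\qquad\square$$

### B.2 Proofs for Sect. 5: Single-pass belief propagation

**PROOF OF PROPOSITION 13.** Explore the tree from the root in breadth-first order until the first label appears. The nodes passed over have at most $d/p$ children in expectation. Unless the root is labeled, these children include every node at the depth of the first label. Those not yet examined are labeled independently with probability $p$. So the expected number of nearest labels is at most $1+d$.

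If the nearest labels are more than $s$ steps away, each changes the posterior by at most $Cc^s$, by Lemma 6(a). The advantage is therefore at most $p\sum_{j\le s}d^j+Cc^s(1+d)$. Let $p\to0$ and then $s\to\infty$. □

**PROOF OF THEOREM 4.** The algorithm takes $L=2\sum_{i\le m}r_i=O(1+\log(1/p))$ rounds. On the tree, the final belief of the root $o$ is its exact posterior given $\mathcal G$ and the labels that reach it along paths whose edges fire in order. It suffices to find a function of these data that is correlated with $\sigma_o$. For this analysis only, discard labels independently so that each node keeps a label with probability $p'$.

*Open paths.* Take a node $u$ at distance $L$ from $o$. Number the positions on its path from 0 at $u$ to $L$ at $o$. Cut the path into segments of lengths $2r_m,\dots,2r_1$, and let $j_i$ be the position of the midpoint of segment $i$.

Call the path *marked* if $u$ keeps a label and, for every $i$, the midpoint of segment $i$ is an $i$-hub that the path enters by an in-edge and leaves by an out-edge. This has probability $\pi=p'\prod_i(\phi_i/4)$.

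Call the path *open* if, in addition, every edge of every segment is assigned to that segment's hub. The edges of an open path fire in consecutive rounds, so the label of $u$ reaches $o$.

Seen from a typical path, the tree consists of the path with independent Galton–Watson trees attached. So a node on the path has at most $Cd^r$ nodes within distance $r$, in expectation. The region of each required hub meets the path only in its own segment, and all other hubs are independent of the marks. Hence a marked path fails to be open with probability at most
$$C\sum_ir_i\sum_{i'\ge i}\phi_{i'}d^{r_{i'}}\le C\sum_{r>r_0}r^2\big(d\,\gamma^{-1-1/\beta}\big)^r\le\frac12$$
for large $r_0$. Here we used $r_{i-1}\ge r_i/\beta-1$.

*Two moments.* Choose $\psi:[k]\to\mathbb R$ with $\mathbf H\psi=\pm\lambda\psi$, mean 0 and mean square 1. For nodes $x,z$ at even distance $j$, we have $\mathbb E[\psi(\sigma_x)\psi(\sigma_z)]=\lambda^j$. Let $Z=\sum_u\psi(\sigma_u)$, summed over the open paths. Then
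$$\mathbb E[Z\psi(\sigma_o)]\ge\tfrac12\,d^L\pi\lambda^L .$$

For $1\le j\le L$, let $\pi_j$ be the probability of the marks at positions below $j$, and put $s_j=\gamma^j\pi_j$. In expectation there are $d^{L+j}$ ordered pairs of paths that merge at position $j$. Both paths of such a pair are marked with probability at most $\pi\pi_j$, and their starting nodes are at distance $2j$. Hence
$$\mathbb EZ^2\le d^L\pi\Big(1+\sum_{j=1}^Ls_j\Big),\qquad\text{and so}\qquad\frac{(\mathbb E[Z\psi(\sigma_o)])^2}{\mathbb EZ^2}\ge\frac{s_L}{4\,(1+\sum_js_j)}. \tag{9}$$

The parameters were chosen so that $s_{j_m}=2^{-m}$ and
$$s_{j_{i-1}}=s_{j_i}\,(\phi_i/4)\,\gamma^{r_i+r_{i-1}}=2s_{j_i}.$$
Thus $s_{j_i}=2^{-i}$ and $s_L=\gamma^{-r_0}$. Except when passing a hub, $s_j$ grows by the factor $\gamma$ at each step. So $\sum_js_j\le2\gamma/(\gamma-1)$. The ratio in (9) is therefore at least a constant $\alpha_0>0$ that does not depend on $p$.

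*From correlation to advantage.* Let $b$ be the posterior at $o$. By Cauchy–Schwarz, $\mathbb E(\psi^\intercal\hat b)^2\ge\alpha_0$. Moreover,
$$(\psi^\intercal\hat b)^2\le k\|\hat b\|_1^2\le4k^2\big(\max_ib(i)-1/k\big).$$
So the advantage is at least $\alpha_0/(4k^2)$. □

**PROOF OF COROLLARY 5.** The lower bound follows from Theorem 3. For the upper bound, let $L\ge2$ be the least even integer with $p':=\gamma^{-L}\le p$. Run standard BP for $L$ rounds, at cost $2L$.

Repeat the preceding second moment calculation without hubs, so that a path is open whenever its first node keeps a label. Now $s_j=\gamma^{j-L}$, so $s_L=1$ and $\sum_js_j\le\gamma/(\gamma-1)$. By (9), the advantage is bounded below by a positive constant that does not depend on $p$. □
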